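# When Can Data Explain? A Complete Criterion for First-Order Causal Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining an individual outcome requires counterfactuals conditioned on that outcome. Lee, Plečko and Bareinboim showed that observational and interventional data cannot supply these in general. We determine exactly when the obstacle disappears to first order.

For acyclic causal models with real variables, smooth mechanisms and a positive density, we study the *explanatory slope*: the mean unit-level derivative of the outcome with respect to a cause, given evidence that includes both. The noise may have any dimension, and no additivity, monotonicity or invertibility is assumed. We prove that the slope is identifiable if and only if the diagram contains no *confounded fork*, a condition testable in polynomial time. Without a fork, observational data suffice. With one, all interventional distributions together can fail to distinguish a cause from a non-cause.

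The same criterion governs finite changes. For a possibly discrete cause of strength $\delta$ with smooth, real-valued descendants, the worst-case ambiguity of the natural total effect, tested against Lipschitz functions of the evidence, is $\Theta(\delta^2)$ without a fork and $\Theta(\delta)$ with one. Finally, consider $n$ such root causes of strength $O(n^{-1/2})$, with boundedly many descendants, no forks, and evidence blurred at a fixed scale. We give an attribution that meets the desiderata of Lee et al. in the same sense as their counterfactual Shapley values and has total ambiguity $O(1)$. For counterfactual Shapley values, the ambiguity can be of order $\sqrt n$.

## 1 Introduction

To explain a person's outcome, we ask how it would have changed had one of its causes been different, given what we observed about that person. Lee, Plečko and Bareinboim [1] formalize this through four desiderata, which they meet by aggregating *natural total effects* into *counterfactual Shapley values*. Their Explanatory Impossibility Theorem shows that no function of observational and interventional distributions meets the desiderata. They therefore compute bounds on finite domains, and leave continuous domains open.

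Two questions remain: (1) Which part of an individual's explanation do data determine? (2) In which causal diagrams? Two examples suggest the answers. In both, $X,U_1,U_2$ are independent standard Gaussians.

**Example 1.1 (One measurement).** A dose $X$ is followed by a response $Y$. In one model $Y=U_1$, and in another $Y=U_1\cos X+U_2\sin X$. No intervention separates them. For a patient with record $(x,y)$, the expected response at dose $x'$ is $y$ in the first model and $y\cos(x'-x)$ in the second. The models disagree, but only at second order in $x'-x$. □

**Example 1.2 (Two measurements).** We also record a marker $W$, equal to $U_2$ in the first model and to $-U_1\sin X+U_2\cos X$ in the second. The models are still indistinguishable. Now the derivative of the patient's response is $0$ in the first model and $w$ in the second, so they disagree at first order. □

Earlier work can be grouped by what it assumes about mechanisms. With no restrictions, there are complete identification algorithms [2], but queries conditioned on the outcome typically admit only bounds [1, 3, 4]. With additive, monotone or bijective noise, such queries become identifiable [5–7], through assumptions that data cannot verify. With smoothness alone, Hoderlein and Mammen [8] proved the first-order agreement of Ex. 1.1 for an exogenous cause and a scalar outcome. Kasy [9] showed that it fails for vector outcomes, as in Ex. 1.2. To our knowledge, the boundary between these behaviors was unknown for general diagrams and evidence sets.

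We make three contributions.

1. **Criterion (Sec. 3):** In smooth models, the first-order explanation is identifiable exactly when there is no confounded fork (Thm. 3.1). This covers every acyclic diagram and every evidence set containing the cause and the outcome.
2. **Finite effects (Sec. 4):** For a weak cause with smooth descendants, the same criterion decides whether the ambiguity of the natural total effect, tested against Lipschitz functions, is quadratic or linear in the cause's strength (Thm. 4.2).
3. **Attribution (Sec. 5):** With many weak root causes, no forks and blurred evidence, observational data asymptotically determine an attribution that meets the desiderata. They need not determine counterfactual Shapley values (Thm. 5.2).

Full proofs appear in App. A, and further credit in App. B.

**Preliminaries.** A structural causal model (SCM) has finitely many variables $V_j=f_j(\mathbf{pa}_j,U_j)$, with each $U_j$ in a standard Borel space. We fix an acyclic diagram $\mathcal G$ and consider only models compatible with it. This means that $f_j$ depends on no endogenous variables other than the parents of $j$, and that $U_{\mathbf A}$ and $U_{\mathbf B}$ are independent whenever no bidirected edge joins the disjoint sets $\mathbf A,\mathbf B$.

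A *district* is a connected component of the bidirected edges. Every vertex is its own ancestor and descendant, and a path may be a single vertex. We write $L_{1:2}$ for the observational distribution together with all interventional distributions, and $Y_x(\mathbf u)$ for a potential outcome.

Following [1], for evidence $\mathbf E=\mathbf e$, the natural total effect of a set $\mathbf Z$ is
$$\mathrm{NTE}(\mathbf Z,Y\mid\mathbf e)=\mathbb E[\,Y-Y_{\mathbf Z'}\mid \mathbf E=\mathbf e\,],$$
where $\mathbf Z'$ is the value of $\mathbf Z$ in an independent unit. Counterfactual Shapley values $\phi^{L_3}$ are the Shapley values of this set function.

Admissibility ($D_1$) requires zero attribution to $X$ when the functional dependence $Y_{\mathbf z'}-Y_{\mathbf z',x'}$ vanishes for almost all baselines and almost all units given the evidence. Power ($D_2$) requires nonzero attribution to but-for causes. Effect scaling ($D_3$) and normality ($D_4$) require monotonicity in effect sizes and baseline probabilities [1, Def. 2.4].

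## 2 Framework

A *query* $(X,Y,\mathbf E)$ consists of an outcome $Y$, a proper ancestor $X$ of $Y$, and an evidence set $\mathbf E\supseteq\{X,Y\}$. The evidence describes the individual being explained. The population data cover all of $\mathbf V$.

### 2.1 First-Order Explanations

**Definition 2.1 (Smooth Model).** An SCM is *smooth* if its variables are real, $P(\mathbf V)$ has a positive density, and each mechanism is continuously differentiable in its parents, with derivatives bounded by a function of $\mathbf U$ that has finite moments of all orders. □

No regularity in the noise is required beyond measurability.

**Definition 2.2 (Explanatory Slope).** In a smooth model, the *explanatory slope* is
$$\gamma(\mathbf e)=\mathbb E\big[\,\partial_xY_x(\mathbf U)|_{x=X}\;\big|\;\mathbf E=\mathbf e\,\big].\qquad\square$$

The slope is the leading term of $\nu(\mathbf e):=\mathrm{NTE}(\{X\},Y\mid\mathbf e)$. If $X$ has finite variance and $|\partial_x^2Y_x|\le\kappa$ for all units, Taylor's theorem gives
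$$|\nu(\mathbf e)-(x-\mathbb EX)\,\gamma(\mathbf e)|\le\tfrac\kappa2\,\mathbb E(x-X')^2 .$$

### 2.2 Confounded Forks

Let $\mathcal G_{\mathbf E}$ be the diagram induced on the ancestors of $\mathbf E$.

**Definition 2.3 (Confounded Fork).** A *confounded fork* is a triple $(k,j,j')$ of vertices of $\mathcal G_{\mathbf E}$ such that:

1. $k$ is a descendant of $X$;
2. $j$ and $j'$ are distinct members of $\{k\}\cup\mathrm{ch}(k)$ in the same district of $\mathcal G_{\mathbf E}$, and $j\ne X$;
3. there are vertex-disjoint directed paths from $j$ to $Y$ and from $j'$ to a member of $\mathbf E$. □

Informally, the value of $k$ enters one district in two places, and interventions reveal only their combined contribution. The explanation depends on how that contribution is divided when one place leads to the outcome and the other leads separately to the evidence.

**Table 1:** The criterion on small diagrams.

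| | Diagram | Evidence | Fork |
|---|---|---|---|
| 1 | No bidirected edges | any | none |
| 2 | $X\to M\to Y$, $X\leftrightarrow Y$ | $X,M,Y$ | none |
| 3 | $X\to Y$, $X\leftrightarrow Y$ | $X,Y$ | $(X,Y,X)$ |
| 4 | $X\to M\to Y$, $M\leftrightarrow Y$ | $X,Y$ | none |
| 5 | As in row 4 | $X,M,Y$ | $(M,Y,M)$ |
| 6 | $W\leftarrow X\to Y$, $W\leftrightarrow Y$ | $X,W,Y$ | $(X,Y,W)$ |
| 7 | $X\to M_1\to Y$, $X\to M_2\to Y$, $X\to W$, $M_1\leftrightarrow M_2$, $W\leftrightarrow Y$ | $X,W,Y$ | none |

Row 6 is Ex. 1.2. Row 7 shows why the general problem does not reduce to full evidence. Dropping the mediators from the data gives row 6, while adding either mediator to the evidence creates a new fork.

## 3 Identification

**Theorem 3.1 (Explanatory Identification Theorem).** *Fix a diagram and a query. Over smooth models, the following are equivalent.*

*(a) There is no confounded fork.*

*(b) $P(\mathbf V)$ determines $\gamma$ almost everywhere.*

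*(c) The $L_{1:2}$ distributions determine $\gamma$ almost everywhere.*

*(d) There is an attribution computed from the $L_{1:2}$ distributions that, at almost every $\mathbf e$, satisfies $D_1$ and is nonzero whenever $\gamma(\mathbf e)\neq0$.*

*If there is a fork, there are two smooth models with the same $L_{1:2}$ distributions such that, in the first, $Y$ has zero functional dependence on $X$ for every unit and baseline, and in the second, $\gamma\ne0$ almost everywhere. Condition (a) can be tested in polynomial time.* □

*Proof sketch.* We group vertices by the last bottleneck on their paths to the evidence. The chain rule writes the slope as a sum of products of derivatives between bottlenecks. Each product is a limit of signed combinations of experiments that feed different values to different edges. Without a fork, these experiments feed only one value of each variable to each district, so their laws follow from $P(\mathbf V)$. With a fork, we add two oscillations to a district that cancel in every interventional distribution but not in the slope. See Secs. A.1–A.5. □

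Without a fork, then, any smooth compatible model that fits the data gives the right slope, even if its assumptions about the noise are false. For example, suppose there are no bidirected edges and $\mathbf E=\mathbf V$. Let $\Phi_j$ be the conditional distribution function of $V_j$ given its parents. If the quantile model $V_j=\Phi_j^{-1}(U_j\mid\mathbf{pa}_j)$ is smooth, every smooth model with the same data has
$$\gamma(\mathbf v)=\sum_{\text{paths }X\rightsquigarrow Y}\ \prod_{k\to j\text{ on the path}}\frac{-\partial_{v_k}\Phi_j(v_j\mid\mathbf{pa}_j)}{p(v_j\mid\mathbf{pa}_j)} .$$

The proof also shows which stronger experiments overcome a fork. An *edge experiment* records each variable's natural value and then chooses the value passed along each outgoing edge. As in counterfactual randomization [10], each mechanism runs once per unit.

**Proposition 3.2 (Edge Experiments).** *For smooth models, the laws of edge experiments determine $\gamma$ almost everywhere, for every diagram and query.* □

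## 4 Finite Effects

Natural baselines replace $X$ by an independent copy $X'$. This is not a small change, and $X$ may be binary. However, the *effect* of this change on the children of $X$ may be small. Let $\mathbf R$ be the set of proper descendants of $X$.

**Definition 4.1 (Weak Cause).** The class $\Omega(K,\delta)$ consists of the models satisfying the following conditions.

1. The variables in $\mathbf R$ are real, the others are real or discrete, and $P(\mathbf V)$ has a positive density with respect to the product of Lebesgue and counting measures.
2. For $j\in\mathbf R$, the mechanism $f_j$ is twice continuously differentiable in its parents from $\mathbf R$, with first and second derivatives bounded by $K$.
3. For each child $j$ of $X$, the difference $f_j(x',\cdot,u_j)-f_j(x,\cdot,u_j)$ and its first derivatives in the parents from $\mathbf R$ are bounded by $\rho(x,x',\mathbf u)$, uniformly in the other parents, where $\mathbb E\,\rho(X,X',\mathbf U)^2\le\delta^2$.

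We then say that $X$ has *strength* at most $\delta$. □

A *test function* is a measurable $h(\mathbf e)$ with $|h|\le1$ that is 1-Lipschitz in the coordinates from $\mathbf R$. For two models with the same $P(\mathbf V)$, define
$$d(\mathcal M,\mathcal M')=\sup_h\big|\mathbb E\big[h(\mathbf E)\,(\nu_{\mathcal M}(\mathbf E)-\nu_{\mathcal M'}(\mathbf E))\big]\big|.$$
This measures disagreement on smoothly delimited groups of individuals, including groups selected by their outcomes.

**Theorem 4.2 (Quadratic or Linear Ambiguity).** *Fix a diagram and a query.*

*(a) If there is no confounded fork, any two models in $\Omega(K,\delta)$ with the same $P(\mathbf V)$ satisfy $d(\mathcal M,\mathcal M')\le C\delta^2$, where $C$ depends only on $K$ and $|\mathbf R|$.*

*(b) Let $K$ be sufficiently large, depending on the diagram. As $\delta\to0$, the supremum of $d$ over pairs in $\Omega(K,\delta)$ with the same $L_{1:2}$ distributions is $\Theta(\delta^2)$ if there is no fork, and $\Theta(\delta)$ if there is one.* □

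*Proof sketch.* In the argument for Thm. 3.1, we keep the first step of each chain finite. This gives an exactly identified functional within $O(\delta^2)$ of the tested effect. The lower bounds come from Ex. 1.1 and from a weakened version of the fork construction. See Sec. A.6. □

The effect itself is $O(\delta)$. So without a fork the data recover its leading order, and with a fork the ambiguity can be as large as the effect.

## 5 Many Weak Causes

When $n$ independent features contribute comparably to an outcome of bounded variance, the natural scale for each contribution is $n^{-1/2}$. An explanation then has $\ell_1$ size of order $\sqrt n$, while the quadratic errors of Thm. 4.2 sum to a constant.

**Definition 5.1 (But-For Weighted Attribution).** For explanatory variables $X_1,\dots,X_n$, let
$$\psi_i(\mathbf e)=\big(1-\tfrac1n\big)\,\mathrm{NTE}(\{X_i\},Y\mid\mathbf e)+\tfrac1n\,\phi_i^{L_3}(\mathbf e).\qquad\square$$

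Lee et al. prove that $\phi^{L_3}$ satisfies $D_1$, $D_3$ and $D_4$, and satisfies $D_2$ outside a measure-zero set of their finite structural parameters [1, Thm. 3.3]. Their proof [1, Sec. D.5] uses only that the coalition weights are fixed and positive. It therefore applies to $\psi$ unchanged. Unlike $\phi^{L_3}$, the attribution $\psi$ need not sum to the joint effect.

Fix $0<\lambda\le1$. Let $\tilde{\mathbf E}$ be the evidence with independent $N(0,\lambda^2)$ noise added to each coordinate that is a proper descendant of some $X_i$. For an attribution $a$ and two models with the same $P(\mathbf V)$, the *total ambiguity* is
$$\Delta(a)=\sum_{i=1}^n\mathbb E\,\Big|\,\mathbb E\big[a_i^{\mathcal M}(\mathbf E)-a_i^{\mathcal M'}(\mathbf E)\mid\tilde{\mathbf E}\big]\Big|.$$

**Theorem 5.2 (Explanations with Many Weak Causes).**

*(a) Suppose that each $X_i$ has no parents and at most $m$ proper descendants, and that no query $(X_i,Y,\mathbf E)$ has a confounded fork. Suppose that two models with the same $P(\mathbf V)$ lie in $\Omega(K,\delta_i)$ for each $X_i$. Then*
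$$\Delta(\psi)\le C(K,m)\sum_i\big(\delta_i^2/\lambda+\delta_i/n\big).$$
*In particular, $\Delta(\psi)=O(1/\lambda)$ when $\max_i\delta_i=O(n^{-1/2})$.*

*(b) There are pairs of models satisfying these assumptions, with independent binary $X_i$, $m=1$ and $\delta_i=O(n^{-1/2})$, such that $\Delta(\phi^{L_3})\ge c\sqrt n$ for large $n$, where $c>0$ is absolute. In one model of each pair, both attribution vectors have $\ell_1$ norm $\sqrt n$.* □

*Proof sketch.* Blurring turns bounded functions into Lipschitz ones, so (a) follows from Thm. 4.2. For (b), a typical Shapley coalition resets a constant fraction of the features. That change is no longer small, and the ambiguity of Ex. 1.1 returns. See Sec. A.7. □

## 6 Conclusions

In smooth models, a single graphical obstruction decides whether individual explanations are identifiable to first order. When it is absent, observational data suffice, without restrictions on the form of the noise. When it is present, ordinary experiments do not suffice, but edge experiments do. With many weak causes, the choice of coalition weights can decide whether an explanation is recoverable from data.

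**Limitations.** We assume a known diagram, a positive density, real-valued descendants, and evidence containing both cause and outcome. Smoothness and weakness are assumptions about mechanisms, which data cannot confirm. A cause can have zero slope, as in Ex. 1.1, so our results are consistent with the impossibility theorem of [1]. Thms. 4.2 and 5.2 control local averages rather than values at single points. The lower bounds are worst-case statements, and we do not study finite-sample estimation.

# Appendix

## A Proofs

For the positive results we delete all non-ancestors of $\mathbf E$ and work in $\mathcal G_{\mathbf E}$. This preserves the assumptions and the query.

### A.1 Funnels

Say that $w$ *screens* $v$ if every directed path from $v$ to $\mathbf E$ contains $w$. Each vertex screens itself. All screeners of $v$ lie on any one such path, so there is a last screener, $\tau(v)$.

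Call $t$ *terminal* if $\tau(t)=t$, and call $\mathbf F(t)=\{v:\tau(v)=t\}$ its *funnel*. Every member of $\mathbf E$ is terminal. A *chain* is a sequence of terminals $X=t_0,t_1,\dots,t_r=Y$ in which each $t_{l-1}$ has a child in $\mathbf F(t_l)$.

**Lemma A.1.**

*(a) If $w$ screens $v$, then $\tau(w)=\tau(v)$. The funnels partition the vertices, and every child of a non-terminal vertex lies in that vertex's funnel.*

*(b) A confounded fork exists if and only if one of the following holds:*

- *(i) some child of $X$ in the district of $X$ is an ancestor of $Y$;*
- *(ii) for some descendant $k$ of $X$, there are $c,c'\in(\{k\}\cup\mathrm{ch}(k))\setminus\{X\}$ in one district, with $c$ an ancestor of $Y$ and $\tau(c)\ne\tau(c')$.*

*(c) Suppose there is no fork. Then for every chain and every $l\ge1$, the vertex $t_l$ has no child in its own district. Moreover, a district containing a child of $t_{l-1}$ in $\mathbf F(t_l)$ contains neither $t_{l-1}$ nor a child of $t_{l-1}$ outside $\mathbf F(t_l)$.*

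*Proof.* (a) Every screener of $w$ screens $v$. Conversely, $\tau(v)$ screens $w$. To see this, prefix any path from $w$ to $\mathbf E$ with a path from $v$ to $w$. The result contains $\tau(v)$, which is a descendant of $w$ and so lies on the original path. Hence $\tau(w)=\tau(v)$. Taking $w=\tau(v)$ shows that $\tau(v)$ is terminal. If $v$ is non-terminal with child $c$, prefixing the edge $v\to c$ shows that $\tau(v)$ screens $c$. Thus $\tau(c)=\tau(v)$.

(b) A fork with $j'=X$ has $k=X$ and gives (i). A fork with $j'\neq X$ gives (ii), because a common terminal would lie on both paths. Conversely, a child $c$ as in (i) gives the fork $(X,c,X)$.

Suppose (ii) holds. By (a), no single vertex meets all paths from $\{c,c'\}$ to $\mathbf E$. Menger's theorem gives two vertex-disjoint paths to $\mathbf E$, starting at $c$ and $c'$. Take any path from $c$ to $Y$, and let $w$ be its last vertex on these two paths. Reroute the path containing $w$ so that it continues from $w$ to $Y$. The paths remain disjoint and one ends at $Y$, giving a fork.

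(c) For $l\ge1$, the vertex $t_l$ is a proper descendant of $X$, and all members of $\mathbf F(t_l)$ are ancestors of $Y$. A child $c'$ of $t_l$ has $\tau(c')\ne t_l$, so placing it in the district of $t_l$ would give (ii). Two children of $t_{l-1}$ in one district, one inside and one outside $\mathbf F(t_l)$, would also give (ii). The remaining case is a child of $X$ in both $\mathbf F(t_1)$ and the district of $X$, which would give (i). □

Screening is tested by deleting a vertex and checking reachability, so (b) is a polynomial-time test.

By (a), we may substitute out the non-terminal members of each funnel. Each terminal then satisfies $V_t=g_t(\text{earlier terminals},\mathbf U)$. A terminal is an argument of $g_t$ only if it has a child in $\mathbf F(t)$.

### A.2 Routed Experiments

Let $\xi=(\xi_k)$ be a random vector indexed by some of the vertices. Assume it is independent of $\mathbf U$ and has a known density. In a *routed experiment*, every mechanism in district $D$ reads $V_k^D$ in place of $V_k$. Here $V_k^D$ is either $V_k$ or $\xi_k$, possibly shifted by a constant if $k$ is real. We require $V_k^D=V_k$ for $k\in D$. All natural values $V_k$ are recorded.

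The next lemma is a continuous form of the district factorization and the edge g-formula [11–13].

**Lemma A.2.** *Suppose $P(\mathbf V)$ has a positive density $p$. Order the vertices topologically, and let $D(j)$ be the district of $j$. In a routed experiment, $(\xi,\mathbf V)$ has density $p_\xi(\xi)\prod_jp(v_j\mid v^{D(j)}_{<j})$.*

*Proof.* We define kernels $\beta_D^j(du_D\mid v_{\le j})$ recursively, starting from the law $\beta_D^0$ of $U_D$. If $j\notin D$, put $\beta^j_D=\beta^{j-1}_D$. If $j\in D$, disintegrate
$$\beta_D^{j-1}(du_D\mid v_{<j})\,\delta_{f_j(v_{<j},u_j)}(dv_j)=\kappa_j(dv_j\mid v_{<j})\,\beta_D^j(du_D\mid v_{\le j}).$$
Jointly measurable disintegrations of probability kernels exist on standard Borel spaces [14, Ch. 1]. These kernels do not depend on the routing.

We claim that in any routed experiment, given $(\xi,V_{\le j})$, the $U_D$ are independent with laws $\beta_D^j(\cdot\mid V^D_{\le j})$. This holds for $j=0$. At step $j$, given the past, $V_j$ depends only on $U_{D(j)}$. The display therefore proves the claim, and shows that $V_j$ has conditional law $\kappa_j(\cdot\mid V_{<j}^{D(j)})$.

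Applying this to the unaltered model and using positivity gives $\kappa_j(dv_j\mid v_{<j})=p(v_j\mid v_{<j})\,dv_j$ for almost every $v_{<j}$. In a routed experiment, suppose inductively that $(\xi,V_{<j})$ has a density. The vector $V_{<j}^{D(j)}$ is a translate of distinct coordinates of it, so it almost surely avoids the exceptional null set. The product formula follows. □

### A.3 An Exactly Identified Functional

We treat two settings together:

- the model is smooth and $X'=X+\eta$ for a constant $\eta$;
- the model lies in $\Omega(K,\delta)$ and $X'$ is an independent copy of $X$.

For a terminal $t\in\mathbf R$, let $V_t^+$ be $g_t$ evaluated at the factual values, with $X$ replaced by $X'$. In both settings, the derivative bounds make $V_t^+-V_t$ square integrable. They also bound the derivatives of each $g_t$ in its arguments from $\mathbf R$ by a variable $K'$ with all moments finite. Define
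$$\Lambda(h)=\sum_{\text{terminal }t\in\mathbf R}\mathbb E\int_{V_t}^{V_t^+}h(\mathbf E_{t=s})\;\partial_sY_{t=s}\;ds,$$
where the subscript $t=s$ denotes an intervention and integrals are oriented.

**Lemma A.3.** *Let $h$ be bounded, measurable, and continuous in the coordinates from $\mathbf R$. If there is no fork, then $P(\mathbf V)$ determines $\Lambda(h)$.*

*Proof.* Fix a chain $t_0,\dots,t_r$, a number $\varepsilon>0$, and $\sigma\in\{0,1\}^r$. Draw an independent standard Gaussian vector $S\in\mathbb R^r$. Consider the following edge experiment:

- The children of $X$ in $\mathbf F(t_1)$ read $X'$ if $\sigma_1=1$.
- For $l\geq 1$, the children of $t_l$ read $S_l$, except that for $l<r$ those in $\mathbf F(t_{l+1})$ read $S_l+\sigma_{l+1}\varepsilon$.
- Every other edge carries the natural value of its tail.

By Lem. A.1(c), this is a routed experiment. By Lem. A.2, its law is determined by $P(\mathbf V)$.

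Let $w(s)$ be the vector of terminals under $\mathrm{do}(t_1=s_1,\dots,t_r=s_r)$. Put $G_l^0(s)=g_{t_l}(w(s),\mathbf U)$. Define $G_l^1(s)$ in the same way, but replace the argument $t_{l-1}$ by $X'$ if $l=1$, and by $s_{l-1}+\varepsilon$ if $l\ge2$. Both quantities depend on $s$ only through $s_1,\dots,s_{l-1}$. Also, $G_1^0=V_{t_1}$ and $G_1^1=V_{t_1}^+$.

Given $S=s$, induction in topological order shows that the experiment records $G_l^{\sigma_l}(s)$ at $t_l$, for $l\ge1$. At every other terminal, it records the value in $w(s)$. Therefore
$$a_\sigma(s)=\mathbb E\Big[h(w(s)_{\mathbf E})\prod_{l=1}^r\mathbf 1\{G_l^{\sigma_l}(s)\le s_l\}\Big]$$
is determined for almost every $s$.

The function $\mathbf 1\{G^0\le s\}-\mathbf 1\{G^1\le s\}$ is the oriented indicator of the interval from $G^0$ to $G^1$. Hence
$$\int\sum_\sigma(-1)^{|\sigma|}a_\sigma(s)\,ds=\mathbb E\int_{G_1^0}^{G_1^1}\!ds_1\cdots\int_{G_r^0}^{G_r^1}\!ds_r\;h(w(s)_{\mathbf E}).\tag{1}$$
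Fubini's theorem applies because the region has volume at most $|V_{t_1}^+-V_{t_1}|(K'\varepsilon)^{r-1}$.

Divide (1) by $\varepsilon^{r-1}$ and let $\varepsilon\to0$. For a fixed unit and fixed $s_1$, the range of $(s_2,\dots,s_r)$ shrinks to the values of $t_2,\dots,t_r$ under $\mathrm{do}(t_1=s_1)$. For $l\ge2$, the ratio $(G_l^1-G_l^0)/\varepsilon$ tends to $\partial g_{t_l}/\partial v_{t_{l-1}}$ in that world. The same volume bound permits dominated convergence. Thus $P(\mathbf V)$ determines
$$\mathbb E\int_{V_{t_1}}^{V_{t_1}^+}h(\mathbf E_{t_1=s})\prod_{l=2}^r\frac{\partial g_{t_l}}{\partial v_{t_{l-1}}}\Big|_{\mathrm{do}(t_1=s)}ds .$$
By the chain rule, summing over chains with $t_1=t$ gives the term of $\Lambda(h)$ indexed by $t$. If there is no such chain, that term is zero. □

### A.4 Indistinguishable Models at a Fork

**Lemma A.4.** *Suppose there is a fork. For each $\delta\in(0,1]$ there are smooth models $\mathcal M_0,\mathcal M_1\in\Omega(K_0,C\delta)$ with the same $L_{1:2}$ distributions such that:*

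1. *in $\mathcal M_0$, the functional dependence of $Y$ on $X$ is identically zero;*
2. *in $\mathcal M_1$, $\gamma\ne0$ almost everywhere;*
3. *$d(\mathcal M_0,\mathcal M_1)\ge c_0\delta-C\delta^2$.*

*The positive constants $K_0,C,c_0$ do not depend on $\delta$.*

*Proof.* **Step 1: A forest.** Let $(k,j,j')$ be a fork, with disjoint paths $P$ from $j$ to $Y$ and $P'$ from $j'$ to $\mathbf E$. If $j'=X$, take $P'$ to be the single vertex $X$. Let $P_0$ be a directed path from $X$ to $k$. By acyclicity, it meets $P\cup P'$ at most in $k$. Let $\mathbf B$ be the vertex set of a bidirected path from $j$ to $j'$ in $\mathcal G_{\mathbf E}$.

Give each non-final vertex of $P_0,P,P'$ the next vertex of that path as its *successor*. If $k\notin\{j,j'\}$, give $k$ the successor $j'$. From each unused vertex of $\mathbf B$ in turn, follow a directed path toward $\mathbf E$, assigning successors. Stop at the first vertex that is already used or lies in $\mathbf E$. Let $\mathbf A\supseteq\mathbf B$ be the set of all vertices used. Those without successors lie in $\mathbf E$.

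Set $(c,c')=(j,j')$ if $j\ne k$, and $(c,c')=(j',j)$ otherwise. Then $c$ is a child of $k$ other than its successor. The mechanisms below use only successor edges and the edge $k\to c$. Among these edges, the only branching is at $k$. So the only path from $X$ to $Y$ is $\pi$, which follows $P_0$ and then $P$.

**Step 2: The models.** We first construct variables $\theta_v\in(0,2\pi)$. Put $\mu_X=2$ and $\mu_w=1$ for $w\ne X$. For $v\in\mathbf A$, define
$$\ell_v=\theta_v-\sum_{w\text{ with successor }v}\mu_w\theta_w .$$
Set $\tilde\ell_c=\ell_c-\mu_k\theta_k$ and $\tilde\ell_{c'}=\ell_{c'}+\mu_k\theta_k$, and otherwise $\tilde\ell_v=\ell_v$. In each form indexed by $v$, the coefficient of $\theta_v$ is a positive integer. Moreover,
$$\sum_{\mathbf B}\ell_v=\sum_{\mathbf B}\tilde\ell_v,\qquad L:=\sum_{\mathbf A}\ell_v=\sum_{\mathbf A}\tilde\ell_v .$$
The form $L$ involves only $X$ and vertices without successors, so it is a function of the evidence.

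Let $t$ be the vertex after $X$ on $\pi$. Let $t^\circ$ be the successor of $X$ if it has one, and $t$ otherwise. Either $t=t^\circ$, or both lie in $\mathbf B$. Start with amplitudes $a_v=1/3$ for $v\in\mathbf A$ and $\tilde a_v=1/3$ for $v\in\mathbf B$. Multiply $a_{t^\circ}$ by $\delta$, multiply $\tilde a_t$ by $\delta$ if $t\in\mathbf B$, and change the sign of $\tilde a_j$. Then $\prod_{\mathbf B}\tilde a_v=-\prod_{\mathbf B}a_v$.

Place an independent uniform angle on each edge of the bidirected path. Let $\alpha_v$ be the angle before $v$ minus the angle after $v$, with missing angles equal to zero. Let $\tilde\alpha$ be an independent copy of $\alpha$. For integers $n_v$,
$$\mathbb E\exp\Big(\mathrm i\sum_{\mathbf B}n_v\alpha_v\Big)=\mathbf 1\{n_v\text{ is constant on }\mathbf B\}.\tag{2}$$

In $\mathcal M_1$, generate $\theta_v$ by applying an inverse distribution function to a private uniform variable. Its conditional density, relative to the uniform law, is
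$$q_v=\begin{cases}1&v\notin\mathbf A,\\ 1+a_v\cos\ell_v&v\in\mathbf A\setminus\mathbf B,\\ 1+a_v\cos(\ell_v+\alpha_v)+\tilde a_v\cos(\tilde\ell_v+\tilde\alpha_v)&v\in\mathbf B.\end{cases}$$
Each $q_v$ is at least $1/3$ and integrates to one. In $\mathcal M_0$, replace $q_v$ by $1$ on $\mathbf B$. In both models, set $V_v=\Psi(\theta_v)$, where $\Psi(\theta)=\log\frac{\theta}{2\pi-\theta}$.

In $\mathcal M_0$, the vertex $j\ne X$ on $\pi$ ignores its parents. This proves claim 1.

**Step 3: Regularity.** For $v\neq X$, every term of $q_v$ containing $\theta_X$ carries the factor $\delta$. So $q_v$ depends on $X$ only through $\zeta=\delta(\cos2\theta_X,\sin2\theta_X)$, and this dependence is affine.

Let $z$ collect $\delta$, the hidden angles, the angles of parents other than $X$, and $\zeta$, which we allow to range over the closed unit disc. The distribution function $\Phi(\theta,z)$ of $\theta_v$ is smooth on a compact set, with $\partial_\theta\Phi\ge1/(6\pi)$. Also, $\partial_z\Phi$ vanishes at $\theta=0$ and $\theta=2\pi$. Since $\Psi'(\theta)=2\pi/(\theta(2\pi-\theta))$, both
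$$\partial_z\theta_v=-\partial_z\Phi/\partial_\theta\Phi\qquad\text{and}\qquad\partial_zV_v=\Psi'(\theta_v)\,\partial_z\theta_v$$
are smooth functions of $(\theta_v,z)$ on that compact set. Thus $V_v$ has bounded first and second derivatives in $z$. The first two derivatives of $\Psi^{-1}$ are also bounded. As $|\zeta|=\delta$, both models are smooth and lie in $\Omega(K_0,C\delta)$.

**Step 4: Equal data.** Under an intervention on $\mathbf Z$, the remaining angles have density $\mathbb E_{\alpha,\tilde\alpha}\prod_{v\notin\mathbf Z}q_v$. Expand the cosines into exponentials and apply (2). If $\mathbf Z$ meets $\mathbf B$, the factors from $\mathbf B$ average to $1$. Otherwise they average to
$$1+2^{1-|\mathbf B|}\Big(\prod_{\mathbf B}a_v\,\cos\sum_{\mathbf B}\ell_v+\prod_{\mathbf B}\tilde a_v\,\cos\sum_{\mathbf B}\tilde\ell_v\Big)=1 .$$
So the two models have the same $L_{1:2}$ distributions.

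**Step 5: The slope.** In $\mathcal M_1$, let $J$ be the product of $\partial\theta_v/\partial\theta_w$ over the edges $w\to v$ of $\pi$. We compute $I=\mathbb E[e^{-\mathrm iL}J]$. Implicit differentiation gives
$$q_v\,\frac{\partial\theta_v}{\partial\theta_w}=-\int_0^{\theta_v}\partial_{\theta_w}q_v .\tag{3}$$
This operation kills the constant term of $q_v$. Consider an exponential term in which $\theta_v$ has frequency $p\ne0$ and $\theta_w$ has frequency $p'$. The operation multiplies it by $-p'/p$ and adds a boundary term that does not contain $\theta_v$.

Write $I$ as an integral against $\prod_vq_v$, use (3) along $\pi$, and expand. The factor at $j\in\mathbf B$ has no constant term. By (2), a surviving product therefore uses $\ell$ throughout $\mathbf B$, or $\tilde\ell$ throughout $\mathbf B$. Call the chosen family $\ell^*$.

Each $v\in\mathbf A$ now contributes an exponent $m_v$, which is $0$, $\pm\ell_v^*$, or $\pm\ell_v^*$ with $\theta_v$ deleted. The total exponent is $\sum_v(m_v-\ell_v^*)$. Suppose that some $m_v\ne\ell_v^*$, and take the last such $v$ in topological order. Then $\theta_v$ has a nonzero integer coefficient in the total exponent, because earlier vertices do not involve it and later ones contribute zero. The integral of that product vanishes.

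Only the two products with every $m_v=\ell_v^*$ remain, and they give
$$I=\delta\,6^{-|\mathbf A|}\,(b-\tilde b).$$
Here $b$ and $\tilde b$ are the products of the ratios $-p'/p$ along $\pi$, for $\ell$ and $\tilde\ell$ respectively.

- If $j\ne k$, then $\ell_j$ does not contain $\theta_k$, so $b=0$, while $\tilde b\ne0$.
- If $j=k$, then $k\ne X$, and the only change along $\pi$ is that the coefficient of $\theta_k$ in its own form doubles. So $\tilde b=b/2\ne0$.

Hence $I\ne0$. The density of $\theta_{\mathbf E}$ times $\mathbb E[J\mid\theta_{\mathbf E}]$ is thus a nonzero trigonometric polynomial, and so is nonzero almost everywhere. Since $\gamma=\mathbb E[J\mid\theta_{\mathbf E}]\,\Psi'(\theta_Y)/\Psi'(\theta_X)$, claim 2 follows.

**Step 6: The natural total effect.** Let $\zeta'$ be the value of $\zeta$ at an independent copy $X'$. The density $q_X$ contains $\theta_X$ only at frequencies in $\{0,\pm1,\pm3\}$, so $\mathbb E\zeta'=0$. By Step 3,
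$$Y-Y_{X'}=(\zeta-\zeta')\cdot\nabla_\zeta Y+O(\delta^2).$$
With $h=e^{-\mathrm iL}/\Psi'(\theta_Y)$, this gives
$$\mathbb E[h\,(Y-Y_{X'})]=\mathbb E[e^{-\mathrm iL}\,\zeta\cdot\nabla_\zeta\theta_Y]+O(\delta^2).$$
Repeat Step 5 with $\zeta\cdot\nabla_\zeta$ in place of $\partial_{\theta_X}$ on the first edge of $\pi$. Both operators kill terms that do not contain $\theta_X$. On a surviving term that contains it, they act by $1$ and $-2\mathrm i$ respectively. So the expectation on the right equals $I/(-2\mathrm i)$.

The real and imaginary parts of $h$ are bounded and Lipschitz in the evidence, and $\nu_{\mathcal M_0}=0$. Rescaling one of these parts proves claim 3. □

### A.5 Proof of Theorem 3.1 and Proposition 3.2

*(a) implies (b).* Apply Lem. A.3 with $X'=X+\eta$ and a bounded continuous $h$. By dominated convergence and the chain rule,
$$\lim_{\eta\to0}\frac{\Lambda(h)}\eta=\sum_t\mathbb E\Big[h(\mathbf E)\,\frac{\partial g_t}{\partial x}\,\partial_sY_{t=s}\big|_{s=V_t}\Big]=\mathbb E[h(\mathbf E)\gamma(\mathbf E)].$$
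These integrals determine $\gamma$ almost everywhere.

*(b) implies (c).* This is immediate.

*(c) implies (d).* Use $\gamma$ as the attribution. The premise of $D_1$, applied to the empty adjustment set, gives $Y_{x'}=Y$ for almost every $x'$ and almost every unit given $\mathbf e$. By continuity, these units have constant response, so $\gamma(\mathbf e)=0$.

*(d) implies (a).* If there is a fork, take the models of Lem. A.4. The attribution is the same in both. It must vanish almost everywhere in $\mathcal M_0$ and be nonzero almost everywhere in $\mathcal M_1$, which is impossible.

The remaining assertions are Lem. A.4 and Lem. A.1(b).

For Prop. 3.2, note that Lem. A.3 uses the absence of forks only to compute the laws of its edge experiments. When those laws are given, the rest of its proof and the limit above apply in every diagram. □

### A.6 Proof of Theorem 4.2

(a) Below, constants depend only on $K$ and $|\mathbf R|$. Fix a unit and $X'$, and write $\rho=\rho(X,X',\mathbf U)$. For $j\in\mathbf R$, put $d_j=f_j(X',\cdot)-f_j(X,\cdot)$, which is zero unless $j$ is a child of $X$.

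Let $V(z)$ solve the equations with mechanisms $f_j^z=f_j(X,\cdot)+zd_j$, for $0\le z\le1$. Differentiating in $z$ gives
$$\dot V_j=d_j+\nabla f_j^z\cdot\dot V,\qquad \ddot V_j=2\nabla d_j\cdot\dot V+\nabla^2f_j^z[\dot V,\dot V]+\nabla f_j^z\cdot\ddot V .$$
The derivatives of $f_j^z$ are bounded by $K$. Induction in topological order gives $|\dot V|\le C\rho$ and $|\ddot V|\le C\rho^2$. Therefore $|Y_{X'}-Y|\le C\rho$ and
$$Y_{X'}-Y=\sum_jd_j\,\frac{dY}{dV_j}+O(\rho^2),$$
with $d_j$ and the total derivatives evaluated at the factual values. The same argument within a single funnel gives $|V_t^+-V_t|\le C\rho$ and
$$V_t^+-V_t=\sum_{j\in\mathbf F(t)\cap\mathbf R}d_j\,\frac{dV_t}{dV_j}+O(\rho^2).$$
Every path from $\mathbf F(t)$ to $Y$ passes through $t$. Combining the two expansions yields
$$Y_{X'}-Y=\sum_t(V_t^+-V_t)\frac{dY}{dV_t}+O(\rho^2).$$

For a test function $h$, the map $s\mapsto h(\mathbf E_{t=s})\,\partial_sY_{t=s}$ is $C$-Lipschitz. Replacing it by its value at $s=V_t$ in the definition of $\Lambda$ costs $O(\mathbb E\rho^2)$. Hence
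$$\big|\mathbb E[h(\mathbf E)\nu(\mathbf E)]+\Lambda(h)\big|\le C\delta^2 .$$
By Lem. A.3, $\Lambda(h)$ is the same in both models, which proves (a).

(b) With a fork, $|Y_{X'}-Y|\le C\rho$ gives the upper bound. Lem. A.4, after rescaling $\delta$, gives the lower bound.

Without a fork, only the lower bound remains. Take a directed path $X\to t\rightsquigarrow Y$. Let each vertex after $t$ on this path equal its predecessor plus independent standard Gaussian noise. Let $X$ and all vertices off the path be independent standard Gaussians. With further independent standard Gaussians $U_1,U_2$, compare
$$V_t=U_1\qquad\text{and}\qquad V_t=U_1\cos(\delta\sin X)+U_2\sin(\delta\sin X).$$
The models have the same $L_{1:2}$ distributions, and $X$ has strength $O(\delta)$. In the first model, $\nu=0$. In the second,
$$\mathbb E[\sin(Y)\,\nu]=\mathbb E[V_t\sin Y]\;\mathbb E\big[1-\cos(\delta\sin X-\delta\sin X')\big].$$
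Gaussian integration by parts gives $\mathbb E[V_t\sin Y]=\mathbb E\cos Y>0$, independently of $\delta$. The second factor is $\Theta(\delta^2)$. □

### A.7 Proof of Theorem 5.2

(a) Write $\nu_i$ for the natural total effect of $X_i$. Let $\tilde h(\tilde{\mathbf E})$ be the sign of $\mathbb E[\nu_i^{\mathcal M}-\nu_i^{\mathcal M'}\mid\tilde{\mathbf E}]$. Put $h(\mathbf e)=\mathbb E[\tilde h(\tilde{\mathbf E})\mid\mathbf E=\mathbf e]$. Gaussian convolution makes $h$ Lipschitz with constant $1/\lambda$ in the blurred coordinates, so $\lambda h$ is a test function. By Thm. 4.2(a),
$$\mathbb E\big|\mathbb E[\nu_i^{\mathcal M}-\nu_i^{\mathcal M'}\mid\tilde{\mathbf E}]\big|\le C\delta_i^2/\lambda .$$

Since $X_i$ has no parents, it keeps its value under interventions on the other explanatory variables. The bounds in Def. 4.1 are uniform in their values. So every functional dependence of $Y$ on $X_i$ is bounded by $C\rho_i(X_i,X_i',\mathbf U)$, as in Sec. A.6. Thus $\mathbb E|\phi_i^{L_3}|\le C\delta_i$ in both models. Summing over $i$ proves (a).

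(b) Let the $X_i$ be independent uniform signs, let $T=n^{-1/2}\sum_iX_i$, and let $\mathbf E=\mathbf V$. With independent standard Gaussians $U_1,U_2$, compare
$$\mathcal M:\ Y=T+U_1,\qquad\mathcal M':\ Y=T+U_1\cos T+U_2\sin T.$$
These models have the same $L_{1:2}$ distributions, and every $X_i$ has strength $O(n^{-1/2})$. In $\mathcal M$, we have $\psi_i=\phi_i^{L_3}=X_i/\sqrt n$.

Put $D_S=n^{-1/2}\sum_{j\in S}(X_j-X_j')$. Let $S\not\ni i$ have the Shapley distribution, so that $|S|$ is uniform on $\{0,\dots,n-1\}$. Gaussian conditioning shows that the two counterfactual Shapley values of $X_i$ differ by $(Y-T)\,b_i(\mathbf X)$, where
$$b_i(\mathbf X)=\mathbb E[\cos D_S-\cos D_{S\cup\{i\}}\mid\mathbf X]=\frac{X_i}{\sqrt n}\,\mathbb E[\sin D_S\mid\mathbf X]+O(1/n).$$
Hence $\mathbb E|b_i|\ge n^{-1/2}\,\mathbb E[\sin T\sin D_S]-O(1/n)$. Given $|S|=k$, independence and symmetry give
$$\mathbb E\big[\sin T\sin D_S\;\big|\;|S|=k\big]=\cos^n(n^{-1/2})\;\frac{1-\cos^k(2n^{-1/2})}2 .$$
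The average over $k$ tends to $e^{-1/2}(1+e^{-2})/4>0$.

Finally, $\mathbb E[Y-T\mid\tilde{\mathbf E}]$ is independent of $\mathbf X$ and is centered Gaussian with variance $1/(1+\lambda^2)\ge1/2$. For large $n$, each of the $n$ terms of $\Delta(\phi^{L_3})$ is therefore at least $c/\sqrt n$. □

## B Extended Related Work

**Outcome-conditioned derivatives.** The closest results are those of Hoderlein and Mammen [8] and Kasy [9]. The former identifies a mean structural derivative with the derivative of a conditional quantile; see [15] for panel data. The latter characterizes the failure of identification for vector outcomes and restores it by restricting heterogeneity. Under their regularity conditions, the unconfounded, full-evidence case of Thm. 3.1 follows by applying [8] at each vertex. Our contributions are the exact criterion under arbitrary confounding and partial evidence, and its counterpart for finite changes.

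**Graphical identification.** Lem. A.2 adapts [11–13]. Confounded forks resemble Shpitser's recanting districts [12], but they depend on the evidence through a disjoint-path condition and concern queries conditioned on the factual outcome. The hidden angles in Lem. A.4 are a continuous analogue of the parity constructions used in completeness proofs [2].

**Attribution and bounds.** Zhou and Sun [4] give sharp attribution bounds for finite unconfounded models with complete records. They list continuous responses, dependent disturbances and partial records as extensions. We treat these three features together, to first order. Rotating Gaussian noise is a known source of counterfactual ambiguity; see, for example, [16]. Reweighting coalitions at the expense of efficiency goes back to the theory of semivalues [17].
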